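\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bx}{\hfill$\Box$}

\title{Complexity of Incremental Consistent Query Answering under Regular Path and Cycle Constraints: A Dichotomy for Weighted Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Incremental CQA under Regular Path and Cycle Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A consistent database is updated and becomes inconsistent. Incremental consistent query answering (CQA) asks for the answers that hold in all its repairs. For denial constraints and cardinality-based repairs, this is known to be fixed parameter tractable, because violations have bounded size. We consider recursive constraints over binary relations, which forbid the directed walks, or the closed directed walks, whose labels belong to a regular language. Tuples have weights, and a repair deletes a lightest possible set of at most $k$ tuples, where the parameter $k$ is at least the length of the update. We classify all finite sets of such constraints by a decidable condition, the existence of a \emph{crossing}. Without a crossing, incremental CQA is fixed parameter tractable for all unions of conjunctive queries. With a crossing, it is W[1]-hard for a ground atomic query. The same condition classifies the underlying weighted arc-deletion problems, which include directed feedback arc set, subset feedback arc set, odd cycle transversal and multicut. The algorithm covers ordinary cardinality-based repairs as a special case. The lower bound needs non-uniform weights.
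\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still give reliable answers. \emph{Consistent query answering} (CQA) returns those that hold in every \emph{repair}, that is, in every consistent instance as close as possible to the given one \cite{abc}.

Lopatenko and Bertossi \cite{lb} studied the case where the inconsistency has just been created, by $m$ updates to a consistent database. For \emph{C-repairs}, which change the least number of tuples, undoing the updates shows that no repair changes more than $m$ tuples. They deduced that this \emph{incremental} form of CQA is fixed parameter tractable (FPT) in $m$, for denial constraints and conjunctions of literals. They also proposed C-repairs with weights on the tuples, and asked for a fuller picture of the parameterized complexity of incremental CQA.

Their algorithm solves a hitting set problem whose sets, the violations, have bounded size. Many constraints on hierarchies, workflows and graph databases do not have this property.

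\begin{example}
Let the relation $\mathit{partOf}$ be required to be acyclic. The instance $\{\mathit{partOf}(1,2),\ldots,\mathit{partOf}(n-1,n)\}$ is consistent. Inserting $\mathit{partOf}(n,1)$ creates a single violation with $n$ tuples. After $m$ insertions there can be $n^{\Omega(m)}$ C-repairs, so listing them is not an FPT algorithm. \bx
\end{example}

We determine when a small update remains easy to handle under constraints of this kind. We allow any finite set of \emph{regular denial constraints}. Each of them forbids the walks, or the closed walks, whose labels belong to a regular language. Similar constraints can behave very differently.

\begin{example}\label{ex:count}
Consider routes that begin with a $b$-tuple, continue with $a$-tuples and $r$-tuples, and end with a $c$-tuple. Fix $d\geq 1$. If routes with \emph{at least} $d$ $r$-steps are forbidden, weighted incremental CQA is FPT. The same holds if routes with \emph{at most} $d$ $r$-steps are forbidden. If routes with \emph{exactly} $d$ $r$-steps are forbidden, it is W[1]-hard. \bx
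\end{example}

In the last case, two long violations can share a tuple in such a way that exchanging their tails gives two harmless walks. We call this a \emph{crossing}, and prove that it is the only source of hardness. The result is for weighted repairs that delete at most $k\geq m$ tuples, with $k$ as the parameter.

In Section~\ref{sec:cross} we define crossings and show that their existence is decidable. In Section~\ref{sec:fpt} we prove that, without a crossing, incremental CQA is FPT for unions of conjunctive queries and for conjunctions of ground literals. This remains true when arbitrary ordinary denial constraints are added, so with unit weights it extends the FPT result of \cite{lb}. In Section~\ref{sec:hard} we prove that a crossing makes the weighted problem W[1]-hard for a ground atomic query. Section~\ref{sec:cons} gives a criterion in terms of words for path constraints, and the corresponding dichotomy for static deletion problems.

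CQA over graph databases was studied in \cite{bf} for repairs that are minimal under set inclusion. The cost of repairing a path constraint is known as the \emph{resilience} of a regular path query. Its weighted version has a PTIME versus NP-complete dichotomy \cite{bsl}. Amarilli et al.\ \cite{agmm} prove NP-hardness for \emph{four-legged} languages, in which one exchange of tails leaves the language. A crossing requires both exchanges to do so, with arbitrarily long legs. These results concern classical complexity, where even acyclicity is hard.

Parameterized results are known for individual members of our family. Weighted directed feedback arc set \cite{fa1} and its subset version \cite{kmpsw} are FPT. Directed odd cycle transversal \cite{lrsz} and weighted directed multicut with two terminal pairs \cite{hatzel} are W[1]-hard. The closest classification is that of Boolean minimum-cost constraint satisfaction \cite{fa3}, where two unlinked implications in one constraint play a part similar to a crossing. We know of no earlier parameterized classification over all regular languages.

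Our algorithm uses the flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlstr\"om \cite{fa1}. We also borrow the idea, from their algorithm for bundled cuts, of discarding candidates until all flow paths order the remaining ones in the same way. That algorithm requires the arcs of a bundle to be linked by paths. The absence of crossings gives less: it says something only about tuples far from both ends of a minimal violation. The main step of our proof shows that this is enough.

All results refer to data complexity. A problem with input size $n$ and parameter $k$ is FPT if it can be solved in time $\varphi(k)\,n^{O(1)}$ for a computable function $\varphi$. ETH stands for the Exponential Time Hypothesis.

\section{Semantics for Incremental Query Answering}

A schema is a finite set $\Gamma$ of binary relation names, which we also read as an alphabet. An instance is a finite set of tuples $a(u,v)$ with $a\in\Gamma$. The constants $u,v$ are called \emph{vertices}. A \emph{walk} from $v_0$ to $v_j$ is a sequence $a_1(v_0,v_1),\ldots,a_j(v_{j-1},v_j)$ of tuples, possibly with repetitions. Its \emph{label} is $a_1\cdots a_j$, and it is \emph{closed} if $v_0=v_j$. Walks are nonempty unless we say otherwise.

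\begin{definition}\em
A \emph{regular denial constraint} is either a \emph{path denial}, stating that no walk has its label in $L$, or a \emph{cycle denial}, stating that no closed walk has its label in $C$. Here $L,C\subseteq\Gamma^+$ are regular languages. \bx
\end{definition}

Fix a finite set $\IC$ of such constraints. By taking unions, we may assume that it consists of one language $L$ and one language $C$, either of which may be empty. We may also assume that $L=\Gamma^*L\Gamma^*$ and that $C$ is closed under cyclic shifts. These closures preserve regularity and the class of consistent instances.

An \emph{ordinary} denial constraint is the negation of a boolean conjunctive query, possibly with comparisons. Both kinds of denial constraint are preserved by deletions, so repairs never insert tuples.

\begin{definition}\em
Let $E$ be an instance whose tuples have positive integer weights $w$, written in binary. A \emph{weighted C-repair} of $E$ is a consistent instance $E\smallsetminus S$ for which the total weight $w(S)$ is minimum \cite{lb}. A \emph{$k$-repair} is a consistent instance $E\smallsetminus S$ with $|S|\leq k$, for which $w(S)$ is minimum subject to this bound. \bx
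\end{definition}

\begin{definition}\em
Fix a boolean query $Q$. The input of \emph{incremental CQA} consists of a consistent instance $D$, a sequence $U$ of $m$ insertions, deletions or changes of single tuples, weights on the updated instance $U(D)$, and the parameter $k\geq m$. The question is whether $Q$ is \emph{certain}, i.e.\ true in every $k$-repair of $U(D)$. The query is \emph{possible} if it is true in some $k$-repair. \bx
\end{definition}

A $k$-repair exists, because deleting the at most $m$ tuples of $U(D)\smallsetminus D$ restores consistency. With unit weights, the $k$-repairs are therefore exactly the C-repairs, and taking $k=m$ gives the problem of \cite{lb}. With general weights, one heavy new tuple could displace any number of light ones, and the bound $k$ keeps the repair small. The $k$-repairs are the weighted C-repairs whenever all of the latter delete at most $k$ tuples.

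\section{Profiles and Crossings}\label{sec:cross}

Every violation in $U(D)$ passes through a new tuple. We will therefore mark a few vertices as \emph{terminals}, and describe a repair by the connections that it allows between them.

Fix a morphism $h$ from $\Gamma^+$ onto a finite semigroup $M$, such that membership of a word $z$ in $L$ and in $C$ depends only on $h(z)$. It can be computed from automata for the two languages. Let $M^1$ be $M$ with a new identity $1$, the image of the empty word. A nonempty word $e$ is \emph{idempotent} if $h(ee)=h(e)$. By Ramsey's theorem, there is a constant $N$ such that every word of length $N$ has an idempotent factor.

Let $T$ be a finite set of terminals. A \emph{type} is a triple $[p,z,q]$ with $p,q\in T\cup\{*\}$ and $z\in\Gamma^+$. We identify $[p,z,q]$ and $[p,z',q]$ when $h(z)=h(z')$, so there are finitely many types. A walk with label $z$ \emph{has} type $[p,z,q]$ if $p$ is $*$ or its first vertex, and $q$ is $*$ or its last vertex. Thus a walk has up to four types.

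\begin{definition}\em
A set $\tau$ of types is \emph{admissible} if:
\begin{itemize}
\item[(A1)] whenever $[p,z,r],[r,z',q]\in\tau$ and $r\in T$, also $[p,zz',q]\in\tau$;
\item[(A2)] it contains no $[p,z,q]$ with $z\in L$, and no $[r,z,r]$ with $r\in T$ and $z\in C$.
\end{itemize}
A \emph{profile} over $T$ is an admissible set that is maximal under inclusion. An instance \emph{obeys} $\tau$ if all types of all its walks belong to $\tau$. \bx
\end{definition}

For acyclicity, the profiles correspond to the linear orders of $T$. They generalize the orders that are guessed in the algorithm for directed feedback vertex set \cite{cllor}.

\begin{lemma}\label{lem:prof}\em
Let $\tau$ be a profile over $T$.

(a) If $[p,xzy,q]\in\tau$, where $x,y\in\Gamma^*$ and $z\in\Gamma^+$, then $[p,xz,*]$, $[*,zy,q]$ and $[*,z,*]$ belong to $\tau$.

(b) Every consistent instance obeys some profile over $T$. If an instance obeys $\tau$, and each of its closed walks with label in $C$ visits $T$, then it is consistent.

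(c) There is an instance $\Theta$ with the following property. Let $G$ be an instance that shares only terminals with $\Theta$ and has no closed walk avoiding $T$. Then $G\cup\Theta$ is consistent iff every walk of $G$ without inner terminals has all its types in $\tau$.
\end{lemma}

\begin{proof}
(a) Add to $\tau$ all the types obtained by these truncations. Each new type has an end $*$, and its label is a factor of a word outside $L$. So (A2) still holds. If two types of the enlarged set meet at a terminal, neither was truncated at that end. Their composition is then a composition of two members of $\tau$, or a truncation of one. So (A1) holds too. By maximality, nothing was added.

(b) The types of the walks of a consistent instance form an admissible set, which extends to a profile. The second claim follows from (A2), after shifting a closed walk so that it starts at a terminal.

(c) For each type $[p,z,q]\in\tau$, put in $\Theta$ a path from $p$ to $q$ with label $z$. Use new inner vertices, and a new vertex in place of each $*$.

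Suppose the condition on $G$ holds. Cut any walk of $G\cup\Theta$ at its inner terminals. Each piece lies in $G$ or in one path of $\Theta$, and has its types in $\tau$ by assumption or by (a). Hence $G\cup\Theta$ obeys $\tau$ by (A1), and it is consistent by (b). Conversely, if $G\cup\Theta$ is consistent, its types form an admissible set that contains $\tau$. This set equals $\tau$ by maximality. \bx
\end{proof}

We now describe a tuple that lies deep inside a violation: the walk can be pumped on both sides of the tuple, and both ends of the walk are needed.

\begin{definition}\label{def:cross}\em
Let $\tau$ be a profile and $a\in\Gamma$. A \emph{role} of $a$ is a quadruple $(p,x,y,q)$ that has factorizations $x=x'ex''$ and $y=y'fy''$, with $e$ and $f$ idempotent, such that
\[
[p,xay,q]\notin\tau,\qquad [*,ex''ay,q]\in\tau,\qquad [p,xay'f,*]\in\tau .
\]
Two roles $(p_1,x_1,y_1,q_1)$ and $(p_2,x_2,y_2,q_2)$ of the same letter $a$ \emph{cross} if
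\[
[p_1,x_1ay_2,q_2]\in\tau\quad\text{and}\quad[p_2,x_2ay_1,q_1]\in\tau .
\]
$\IC$ \emph{has a crossing} if some profile, over some finite $T$, has two roles that cross. Otherwise $\IC$ is \emph{crossing-free}. \bx
\end{definition}

\begin{lemma}\label{lem:dec}\em
If $\IC$ has a crossing, it has one with $|T|\leq4$. Hence it is decidable whether $\IC$ has a crossing.
\end{lemma}

\begin{proof}
Take a crossing for $\tau$, and let $T_0$ be the set of terminals among $p_1,q_1,p_2,q_2$. The types of $\tau$ with both ends in $T_0\cup\{*\}$ form an admissible set. Extend it to a profile $\tau_0$ over $T_0$. The six types that Definition~\ref{def:cross} requires to be present belong to $\tau_0$. It remains to show that $\theta=[p_i,x_iay_i,q_i]\notin\tau_0$, for $i=1,2$.

By maximality of $\tau$, some composition of members of $\tau\cup\{\theta\}$, using $\theta$ at least once, is excluded by (A2). If it is a type $[r,z,r]$ with $r\in T$ and $z\in C$, shift the composition cyclically so that it begins with $\theta$. Otherwise its label is in $L$. In that case, if the first or last factor belongs to $\tau$, replace the outer end of that factor by $*$, using Lemma~\ref{lem:prof}(a). In both cases, merge consecutive factors from $\tau$ by (A1).

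Now every factor from $\tau$ has its ends in $\{p_i,q_i,*\}$, and so belongs to $\tau_0$. If $\theta$ were in $\tau_0$, the excluded composition would be there too, which is impossible.

Finally, there are finitely many profiles with $|T|\leq4$, and Definition~\ref{def:cross} depends only on the images of the words in $M^1$. \bx
\end{proof}

\section{Incremental Complexity under Regular Denials}

\begin{theorem}\label{thm:main}\em
Let $\IC$ be a finite set of regular denial constraints.

(a) If $\IC$ is crossing-free, incremental CQA can be solved in deterministic time $2^{k^{O(1)}}n^{O(1)}$, for every boolean union of conjunctive queries and every conjunction of ground literals. The same holds for possible answers, and after adding any finite set of ordinary denial constraints.

(b) If $\IC$ has a crossing, there is a ground atomic query for which incremental CQA is W[1]-hard. Under ETH, it cannot be solved in time $\varphi(k)\,n^{o(k/\log k)}$. The same holds for possible answers. These bounds hold even for polynomially bounded weights, and for inputs whose $k$-repairs are exactly their weighted C-repairs. One may also require either $m=2$ or $m=k$.

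(c) It is decidable which of the two cases applies.
\end{theorem}

Part (c) is Lemma~\ref{lem:dec}. We prove the other two parts in turn.

\subsection{Incremental complexity: crossing-free constraints}\label{sec:fpt}

Let $\tau$ be a profile over $T$ in which no two roles cross, and let $E$ be a weighted instance. A \emph{solution} is a set $S\subseteq E$ such that $|S|\leq k$ and $E\smallsetminus S$ obeys $\tau$. Our first goal is to compute a lightest solution. We use the following form of \cite[Theorem 3.2]{fa1}.

\begin{theorem}[Flow-augmentation \cite{fa1}]\label{thm:fa}\em
Given a directed multigraph $H$, nodes $s,t$ and an integer $K$, one can compute in time $2^{O(K^4\log K)}|H|^{O(1)}$ a family of $2^{O(K^4\log K)}(\log|H|)^{O(K^3)}$ pairs $(A,\calP)$. In each pair, $A$ is a set of new arcs, and $\calP$ is a set of at most $K$ paths from $s$ to $t$ in $H+A$, no two of which share an arc of $H$.

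Let $Z$ be any $st$-cut of $H$ with $|Z|\leq K$, all of whose arcs leave the set $R$ of nodes reachable from $s$ in $H-Z$. Then some pair of the family satisfies:
\begin{itemize}
\item[(F1)] no arc of $A$ leaves $R$;
\item[(F2)] every path of $\calP$ contains exactly one arc of $Z$;
\item[(F3)] the set $Z_0$ of these arcs is an $st$-cut of $H+A$. \bx
\end{itemize}
\end{theorem}

In the terminology of \cite{fa1}, $Z$ is a star cut, $Z_0$ is its core in $H+A$, and $\calP$ is a witnessing flow.

\paragraph{The network.}
A \emph{context} is a pair $\beta=(\nu,q)\in M^1\times(T\cup\{*\})$. It describes the part of a walk that remains to be read. For $a\in\Gamma$, let $a\beta=(h(a)\nu,q)$. The graph $H$ has the nodes $s$, $t$, and $(v,\beta)$ for every vertex $v$ of $E$ and every context $\beta$. Its arcs are:
\begin{itemize}
\item for each tuple $g=a(u,v)$ and each context $\beta$, an arc $g_\beta$ from $(u,a\beta)$ to $(v,\beta)$, called a \emph{copy} of $g$;
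\item an arc from $s$ to $(u,(h(z),q))$, if $[p,z,q]\notin\tau$ for $p=*$ or for $p=u\in T$;
\item an arc from $(v,(1,q))$ to $t$, if $q=*$ or $q=v$.
\end{itemize}
We remove every node other than $s$ from which $t$ cannot be reached.

The walks from $s$ to $t$ correspond to the walks of $E$ that have a type outside $\tau$. So $E\smallsetminus S$ obeys $\tau$ iff the copies of the tuples in $S$ form an $st$-cut. We apply Theorem~\ref{thm:fa} with $K=k\,|M^1|\,(|T|+1)$.

For the analysis, fix a lightest solution $S$. Let $R$ be the set of nodes that can be reached from $s$ without using copies of tuples in $S$. The construction gives:
\begin{quote}
$(\dagger)$ For nonempty $z$, a node $(u,(h(z),q))$ of $H$ is in $R$ iff $[p,xz,q]\notin\tau$ for some $p$ and $x$ such that $x$ labels a possibly empty walk of $E\smallsetminus S$ that ends in $u$ and, unless $p=*$, starts in $p$.
\end{quote}

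Let $Z$ be the set of arcs leaving $R$. They are copies of tuples in $S$, so $|Z|\leq K$. Moreover $t\notin R$, and $R$ is the set reachable from $s$ in $H-Z$. Choose a pair $(A,\calP)$ satisfying (F1)--(F3), and call it the \emph{good pair}. Only arcs of $Z$ leave $R$ in $H+A$. Hence each path of the good pair stays in $R$ up to its arc in $Z_0$, and stays outside $R$ afterwards.

\paragraph{Tuples near the ends.}
A node is \emph{near $s$} if its distance from $s$ in $H$ is at most $N+1$. It is \emph{near $t$} if its distance to $t$ in $H$ is at most $N+1$. For any path $P$ of any pair, let $s_P$ be its last node near $s$, and $t_P$ its first node near $t$. The \emph{middle} of $P$ consists of the arcs with both ends strictly after $s_P$ and strictly before $t_P$. These ends are near neither $s$ nor $t$.

Fix shortest paths in $H$ from $s$ to $s_P$ and from $t_P$ to $t$. Collect the tuples that have a copy on one of these two paths, or a copy on $P$ that leaves $s_P$ or enters $t_P$. There are at most $2N+4$ of them. Let $F$ be the set of tuples collected for all paths of all pairs.

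The algorithm will branch on $F$. In the next four lemmas we therefore assume that $S\cap F=\emptyset$.

\begin{lemma}\label{lem:middle}\em
For the good pair, every arc of $Z_0$ lies in the middle of its path.
\end{lemma}

\begin{proof}
The fixed path from $s$ to $s_P$ uses no copy of a tuple in $S$, so $s_P\in R$. The arc of $P$ leaving $s_P$ is not in $Z$. So the arc of $Z_0$ on $P$ starts strictly after $s_P$. Likewise $t_P\notin R$, since otherwise the fixed path from $t_P$ would give $t\in R$. The arc of $P$ entering $t_P$ is not in $Z$. So the arc of $Z_0$ ends strictly before $t_P$. \bx
\end{proof}

The next lemma brings roles into play. It applies also to tuples outside $S$, which is what we will need.

\begin{lemma}\label{lem:role}\em
Let $g=a(u,v)$ and $\beta=(\nu,q)$. Suppose that $g_\beta$ lies in the middle of a path of the good pair, and that its tail is in $R$. Then $a$ has a role $(p,x,y,q)$ with $h(y)=\nu$, such that $x$ labels a walk of $E\smallsetminus S$ that ends in $u$ and, unless $p=*$, starts in $p$.
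\end{lemma}

\begin{proof}
Take a shortest path in $H$ from $s$ to the tail of $g_\beta$ among those that avoid the copies of $S$. Take any path in $H$ from the head of $g_\beta$ to $t$. Together with $g_\beta$, they give a walk of $E$ of type $[p,xay,q]\notin\tau$. Here $h(y)=\nu$, and the part labelled $x$ avoids $S$.

Since $g_\beta$ is in the middle, $x$ and $y$ have length at least $N+1$. So we can write $x=x'ex''$ and $y=y'fy''$, where $e,f$ are idempotent, $x'$ is nonempty, and $|y'f|\leq N$.

If $[*,ex''ay,q]\notin\tau$, then $H$ has an arc from $s$ to the node reached after $x'$. This contradicts the choice of a shortest path.

Suppose that $[p,xay'f,*]\notin\tau$. The prefix of our walk with this label gives a walk from $s$ to $t$ in $H$. Its part for $x$ stays in $R$. Let $\zeta$ be its last arc that leaves $R$. At most $|y'f|+1$ arcs follow $\zeta$, so the head of $\zeta$ is near $t$. None of those arcs is in $Z$, and the tail of $\zeta$ is reachable from $s$ in $H-Z$. Thus some walk from $s$ to $t$ meets $Z$ only in $\zeta$. By (F3), $\zeta\in Z_0$. This contradicts Lemma~\ref{lem:middle}.

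Both truncated types are therefore in $\tau$, and $(p,x,y,q)$ is a role. \bx
\end{proof}

\paragraph{Tuples in the middle.}
Let $a\in\Gamma$, and let $\beta_1=(h(y_1),q_1)$ and $\beta_2=(h(y_2),q_2)$ be contexts. Write $\beta_1\sqsubseteq_a\beta_2$ if every role $(p,x,y,q_1)$ of $a$ with $h(y)=h(y_1)$ satisfies $[p,xay_2,q_2]\notin\tau$. Any two contexts are comparable, because counterexamples to both directions would be two roles that cross.

A \emph{guess} consists of a pair $(A,\calP)$, a partition of $\calP$ into at most $k$ groups, a letter for each group, and a context $\beta_P$ for each path $P$. The \emph{right guess} uses the good pair and describes $Z_0$. That is, the arc of $Z_0$ on $P$ is $g_{\beta_P}$ for some $g\in S$, two paths are in the same group iff they have the same $g$, and the letter of the group is that of $g$.

A \emph{candidate} for a group with letter $a$ is an $a$-tuple $g$ such that $g_{\beta_P}$ lies in the middle of $P$, for every path $P$ of the group. Each of these paths defines a linear order $<_P$ on the candidates. We discard a candidate $g$ if there are a candidate $g'$ and paths $P,P'$ in the group with
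\[
\beta_P\sqsubseteq_a\beta_{P'},\qquad g'<_P g,\qquad g<_{P'}g' .
\]
All these tests refer to the original set of candidates. The remaining candidates are the \emph{survivors}.

\begin{lemma}\label{lem:order}\em
In every guess, all paths of a group order its survivors in the same way. In the right guess, the tuple of $S$ that belongs to a group survives.
\end{lemma}

\begin{proof}
Suppose that two paths of a group order two candidates differently. Their contexts are comparable, so one of the two candidates is discarded.

In the right guess, the tuple $g\in S$ of a group is a candidate by Lemma~\ref{lem:middle}. Suppose that it is discarded because of $g'$, $P$ and $P'$. Since $g'<_Pg$, the tail of $g'_{\beta_P}$ is in $R$. Lemma~\ref{lem:role} gives a role $(p,x,y,q)$ with $(h(y),q)=\beta_P$, and a walk of $E\smallsetminus S$ with label $x$ that leads to the first vertex of $g'$.

Write $\beta_{P'}=(h(y_2),q_2)$. From $\beta_P\sqsubseteq_a\beta_{P'}$ we get $[p,xay_2,q_2]\notin\tau$. By $(\dagger)$, the tail of $g'_{\beta_{P'}}$ is in $R$. But $g<_{P'}g'$, so this node comes after the arc of $Z_0$ on $P'$, and is outside $R$. \bx
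\end{proof}

Once the orders agree, the choice among survivors is a minimum cut problem. For a given guess, fix a leading path in each group, and put capacities on $H+A$. For each group, each survivor $g$ and each path $P$ of the group, give $g_{\beta_P}$ capacity $w(g)$ if $P$ is the leading path, and $0$ otherwise. This is well defined, because no arc of $H$ lies on two paths. All other arcs have infinite capacity. Then add the following arcs, also of infinite capacity:
\begin{itemize}
\item the reverse of every arc on a path of $\calP$;
\item for each survivor $g$ of a group and all paths $P,P'$ of that group, an arc from the tail of $g_{\beta_P}$ to the tail of $g_{\beta_{P'}}$, and one from the head of $g_{\beta_P}$ to the head of $g_{\beta_{P'}}$.
\end{itemize}

\begin{lemma}\label{lem:cut}\em
In every guess, an $st$-cut of finite capacity yields a solution whose weight is at most that capacity. In the right guess, some $st$-cut has capacity at most $w(S)$.
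\end{lemma}

\begin{proof}
Let $X$ be the source side of a finite cut. Because of the reverse arcs, $X$ meets each path $P$ in a prefix. So exactly one arc of $P$ leaves $X$. It has finite capacity, and is therefore $g_{\beta_P}$ for a survivor $g$ of the group of $P$. Because of the arcs between tails and between heads, $g$ is the same for all paths of the group. No other arc of $H$ leaves $X$, since all finite capacities lie on the paths. The at most $k$ selected tuples thus form a solution. The leading paths pay for their weights.

In the right guess, let $X$ be the set reachable from $s$ in $(H+A)-Z_0$. By (F2) and (F3), $X$ meets each path in the prefix that ends at the tail of its arc in $Z_0$. Let $g\in S$ be the tuple of a group, and $g'$ a survivor of that group. The tail of $g'_{\beta_P}$ is in $X$ iff $g'\leq_Pg$, and its head is in $X$ iff $g'<_Pg$. By Lemma~\ref{lem:order}, $g$ is a survivor and these conditions do not depend on $P$. So only the arcs of $Z_0$ leave $X$, and their total capacity is at most $w(S)$. \bx
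\end{proof}

\begin{proposition}\label{prop:alg}\em
If no two roles cross in the profile $\tau$, then a lightest solution can be computed, or shown not to exist, in time $2^{(k+|T|)^{O(1)}}n^{O(1)}$.
\end{proposition}

\begin{proof}
If $E$ obeys $\tau$, return $\emptyset$. Otherwise, if $k=0$, report failure. In the remaining case, compute a minimum cut for every guess. In addition, for each $g\in F$, solve $(E\smallsetminus\{g\},k-1)$ recursively and add $g$ to the result. Return the lightest set found, or report failure if there is none.

Every set found is a solution; the first part of Lemma~\ref{lem:cut} makes no use of $S$. If a lightest solution $S$ meets $F$, a recursive call attains its weight, by induction on $k$. If it does not, the right guess attains its weight by Lemma~\ref{lem:cut}.

The size of $F$ and the number of guesses are at most $2^{K^{O(1)}}(\log n)^{O(K^3)}$, and the recursion has depth at most $k$. The time bound follows from $(\log n)^j\leq j^{O(j)}n$. \bx
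\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Let $T$ consist of the first vertices of the tuples in $U(D)\smallsetminus D$. Then $|T|\leq m$. Since $D$ is consistent, every closed walk of $U(D)$ with label in $C$ visits $T$. By Lemma~\ref{lem:prof}(b), a subinstance of $U(D)$ satisfies $\IC$ iff it obeys some profile over $T$. The profiles can be listed in time $2^{O(m^2)}$.

For a fixed finite set $\IC'$ of ordinary denials, let $\mathit{opt}$ be the least weight of a set of at most $k$ tuples whose deletion satisfies $\IC\cup\IC'$. Let it be $\infty$ if there is no such set. To compute it, repeatedly choose a violation of $\IC'$ and branch on which of its boundedly many tuples to delete, to depth at most $k$. Once $\IC'$ holds, further deletions preserve it. At that point, apply Proposition~\ref{prop:alg} to every profile, with the remaining budget. The total time is $2^{k^{O(1)}}n^{O(1)}$.

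Let $Q$ be a union of conjunctive queries. Then $\neg Q$ is a finite set of ordinary denials, and $Q$ is certain iff adding them increases $\mathit{opt}$. The query is possible iff, for one of its polynomially many matches, increasing by $1$ the weights of the matched tuples leaves $\mathit{opt}$ unchanged.

A conjunction of ground literals is certain iff each positive atom is certain and no negated atom is possible. It is possible iff its positive atoms are in $U(D)$, and $\mathit{opt}$ is unchanged when their weights are increased and the negative literals are added as denials. \bx
\end{proof}

\subsection{Incremental complexity: constraints with a crossing}\label{sec:hard}

We reduce from Partitioned Subgraph Isomorphism. Its input is a graph $B$ with $\kappa\geq1$ edges, a set $V_b$ for each vertex $b$ of $B$, and a nonempty set of pairs $\Pi_c\subseteq V_b\times V_{b'}$ for each edge $c=bb'$. A choice of one pair from each $\Pi_c$ is \emph{coherent} if the pairs chosen for edges with a common vertex agree at that vertex. Deciding whether a coherent choice exists is W[1]-hard in $\kappa$, as it generalizes Clique. Under ETH, it cannot be done in time $\varphi(\kappa)\,n^{o(\kappa/\log\kappa)}$ \cite{marx}.

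We may subdivide each edge $c$ by a new vertex whose set is $\Pi_c$. So we assume that $B$ is bipartite, with sides $1$ and $2$. Order each $V_b$ linearly, and let $n_c=|\Pi_c|$.

The two sides will choose pairs separately, and a crossing will let them share the cost of equal choices. Sharing deletions between two cuts is the source of hardness in \cite{mr}. The use of weights to align cuts follows the reduction for two terminal pairs in \cite{hatzel}.

\paragraph{The instance.}
Fix a profile $\tau$ with crossing roles $(p_i,\,x_i'e_ix_i'',\,y_i'f_iy_i'',\,q_i)$ of a letter $a$, for $i=1,2$. By inserting more copies of $e_i$ and $f_i$, we may assume that $x_i',x_i'',y_i',y_i''$ are nonempty. Let $\Theta$ be the instance of Lemma~\ref{lem:prof}(c).

We build an instance $G$ whose vertices, other than terminals, are new. To \emph{join $u$ to $v$ by $z$} means to add a path from $u$ to $v$ with label $z$ and new inner vertices. A new vertex is used in place of each $p_i$ or $q_i$ that equals $*$.

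For each edge $c$ and each $\gamma\in\Pi_c$, add a \emph{shared tuple} $a(u_{c,\gamma},v_{c,\gamma})$. Then do the following for each side $i$, with separate vertices $o,o',\ell_j^c,r_j^c$ for the two sides.
\begin{enumerate}
\item Join $p_i$ to $o$ by $x_i'$, and $o$ to $o'$ by $e_i$. The first tuple after $o$ is the \emph{switch} $g_i$.
\item For each $c$, join $o'$ to $\ell_1^c$ by $e_i$, and $r_{n_c}^c$ to $q_i$ by $f_iy_i''$. For $1\leq j\leq n_c$, join $\ell_j^c$ to $\ell_{j+1}^c$ by $e_i$, and $r_{j-1}^c$ to $r_j^c$ by $f_i$. The first tuples of these last two paths are the \emph{left gate} and the \emph{right gate} of $c$ with index $j$.
\item List $\Pi_c$ in nondecreasing order of the component on side $i$. If $\gamma$ is the $j$-th pair, join $\ell_j^c$ to $u_{c,\gamma}$ by $x_i''$, and $v_{c,\gamma}$ to $r_j^c$ by $y_i'$.
\item For $1\leq j\leq n_c+1$, join $\ell_j^c$ to $r_{j-1}^c$ by $x_i''ay_i'$.
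\item Let $c\neq c'$ have a common vertex on side $i$. Join $\ell_j^c$ to $r_{j'}^{c'}$ by $x_i''ay_i'$ whenever the $j$-th pair of $c$ has a larger component on side $i$ than the $j'$-th pair of $c'$.
\end{enumerate}

Switches, gates and shared tuples are called \emph{light}. A \emph{full walk} is a walk of $G$ without inner terminals from some $p_i$ to some $q_{i'}$ that begins with the path of step 1 on side $i$ and ends on side $i'$. Its label has the form $x_i'e_i^{\,j}x_i''\,a\,y_{i'}'f_{i'}^{\,j'}y_{i'}''$ with $j,j'\geq1$. So it has type $[p_i,x_iay_{i'},q_{i'}]$. It is \emph{straight} if $i=i'$.

\begin{lemma}\label{lem:straight}\em
Let $S$ be a set of light tuples. Then $(G\smallsetminus S)\cup\Theta$ is consistent iff $S$ meets every straight walk.
\end{lemma}

\begin{proof}
$G$ has no closed walk avoiding $T$, so Lemma~\ref{lem:prof}(c) applies. A straight walk has a type outside $\tau$, and must therefore be met.

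Conversely, suppose that $S$ meets all straight walks. Consider a walk of $G\smallsetminus S$ without inner terminals, and extend it to a full walk of $G$. If the full walk is not straight, its type is in $\tau$, because the roles cross. By Lemma~\ref{lem:prof}(a), so are the types of the given walk.

If the full walk is straight, it contains a tuple of $S$ after $x_i'$ and before $y_i''$. The given walk lies entirely before or entirely after that tuple. Its types are then truncations of $[p_i,x_iay_i'f_i,*]$ or of $[*,e_ix_i''ay_i,q_i]$, respectively. Both of these are in $\tau$, and Lemma~\ref{lem:prof}(a) applies again. \bx
\end{proof}

\paragraph{The weights.}
Let $\delta=4\kappa+4$ and $W=\delta\sum_c(n_c+1)$. We assign weights as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
shared tuple & $4$\\
left gate of $c$ with index $j$ & $(n_c+1-j)\,\delta$\\
right gate of $c$ with index $j$ & $j\,\delta$\\
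switch & $W+2\kappa+1$\\
any other tuple of $G\cup\Theta$ & $2W+4\kappa+3$\\
\hline
\end{tabular}
\end{center}
By Lemma~\ref{lem:straight}, deleting the two switches restores consistency, at cost $2W+4\kappa+2$.

\begin{lemma}\label{lem:weights}\em
(a) If a coherent choice exists, consistency of $G\cup\Theta$ can be restored at cost $2W+4\kappa$.

(b) Let $S\neq\{g_1,g_2\}$ restore consistency at cost at most $2W+4\kappa+2$. Then $S$ has exactly $5\kappa$ tuples, it contains no switch, and a coherent choice exists.
\end{lemma}

\begin{proof}
(a) For each $c$, delete the shared tuple of the chosen pair. On each side, also delete the two gates of $c$ whose index is the position $j_c$ of that pair in the list for that side. The cost is $2W+4\kappa$.

A straight walk that avoids the deleted gates passes from some $\ell_j^c$ with $j\leq j_c$ to some $r_{j'}^{c'}$ with $j'\geq j_{c'}$, by step 3, 4 or 5. In step 3 we have $c=c'$ and $j=j'=j_c$, so the walk uses the deleted shared tuple. Step 4 is impossible, since there $c=c'$ and $j'<j$. Step 5 is impossible, since the lists are sorted and the chosen pairs agree. Now apply Lemma~\ref{lem:straight}.

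(b) By its cost, $S$ contains only light tuples. So it meets all straight walks. Consider a side $i$ with $g_i\notin S$, and an edge $c$. The paths of step 4 with $j=n_c+1$ and $j=1$ force $S$ to contain a left gate and a right gate of $c$. Let $\lambda$ be the least index of such a left gate, and $\rho$ the greatest index of such a right gate. The path from $\ell^c_\lambda$ to $r^c_{\lambda-1}$ forces $\rho\geq\lambda$. These two gates weigh $(n_c+1+\rho-\lambda)\,\delta$.

Hence the gates of side $i$ in $S$ weigh either at least $W+\delta$, or exactly $W$. In the second case, call the side \emph{tight}. On a tight side, $S$ contains just two gates for each $c$, and $\lambda=\rho$. By step 3, it also contains the shared tuple of the $\lambda$-th pair. By step 5, the pairs selected in this way agree at all vertices of side $i$.

If $S$ contained both switches, its cost would force $S=\{g_1,g_2\}$. If it contained exactly one, the other side would cost at least $W+4\kappa$ in gates and shared tuples. The total would be at least $2W+6\kappa+1$, which is too much.

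So $S$ contains no switch. Both sides are tight, since $\delta>4\kappa+2$. The remaining cost allows at most $\kappa$ shared tuples, so the two sides select the same pair for every $c$. These pairs form a coherent choice, and $|S|=5\kappa$. \bx
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $D=(G\cup\Theta)\smallsetminus\{g_1,g_2\}$, which is consistent. Let $U$ insert $g_1$ and $g_2$, and let $k=5\kappa$. Name the two vertices of $g_1$ by fixed constants, so that $g_1$ is a fixed ground atomic query.

By Lemma~\ref{lem:weights}, every weighted C-repair of $U(D)$ deletes at most $k$ tuples. These repairs are therefore the $k$-repairs. If a coherent choice exists, all of them contain $g_1$. If none exists, the only repair is $D$, which does not contain $g_1$. So $g_1$ is certain iff it is possible iff a coherent choice exists.

The instance and its weights have polynomial size, and $k$ is linear in $\kappa$. Both lower bounds follow. To have $m=k$, move any $k-2$ further tuples of $G$ from $D$ into the update. \bx
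\end{proof}

\subsection{Path denials, cycle denials and static repairs}\label{sec:cons}

For path denials alone, the boundary can be stated without profiles. A word of $L$ is \emph{minimal} if none of its proper factors is in $L$.

\begin{corollary}\label{cor:path}\em
Let $\IC$ consist of path denials, with $L=\Gamma^*L\Gamma^*$. Consider the following condition: for every $j$ there are a letter $a$ and words $x_1,y_1,x_2,y_2$, each of length at least $j$, such that
\[
x_1ay_1 \text{ and } x_2ay_2 \text{ are minimal in } L,\qquad x_1ay_2\notin L,\qquad x_2ay_1\notin L .
\]
If the condition holds, so do the lower bounds of Theorem~\ref{thm:main}(b). If it fails, the upper bounds of Theorem~\ref{thm:main}(a) hold.
\end{corollary}

\begin{proof}
Since $C=\emptyset$, the algorithm can be run with $T=\emptyset$. The only profile is then $\{[*,z,*]\mid z\notin L\}$. It suffices to show that the condition holds iff this profile has two roles that cross.

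Take the words for $j=N+1$. Each $x_i$ has an idempotent factor that avoids its first letter, and each $y_i$ has one that avoids its last letter. By minimality we obtain two roles, and they cross.

Conversely, take two roles that cross. The word $x_i'e_i^{\,j}x_i''\,a\,y_i'f_i^{\,j}y_i''$ is in $L$, so it has a factor that is minimal in $L$. By the definition of a role, this factor starts within $x_i'$ and ends within $y_i''$. It thus has at least $j$ letters on each side of the displayed $a$. Exchanging the tails of the two minimal words gives factors of words outside $L$. These factors are outside $L$ too. \bx
\end{proof}

\begin{example} (Example~\ref{ex:count} continued)
The minimal words are the labels of the forbidden routes. Exchanging the tails of two routes preserves their total number of letters $r$. If both had at least $d$, one of the new routes has at least $d$, and similarly for at most $d$. These two cases are FPT. For exactly $d$, take $x_1=br^da^j$, $y_1=a^jc$, $x_2=ba^j$ and $y_2=a^jr^dc$. The exchanged routes have $2d$ and $0$ letters $r$, so this case is W[1]-hard. \bx
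\end{example}

\begin{example}
Let $L=\emptyset$, and fix a family of subsets of $\Gamma$. Forbid every closed walk that uses all the letters of some member of the family. This covers acyclicity, the absence of cycles through a given relation, and the requirement that two given relations never occur in the same strongly connected component.

All these constraints are crossing-free. Suppose that two roles cross. By Lemma~\ref{lem:prof}(c), adding to $\Theta$ a path from $p_i$ to $q_i$ with label $x_iay_i$ creates a forbidden closed walk. Apart from that path, the walk consists of possibly empty return walks in $\Theta$ from $q_i$ to $p_i$. Now add to $\Theta$ the two exchanged paths instead. The result is consistent, by the same lemma. But these two paths and all the return walks lie in one strongly connected component, which contains every letter of the first forbidden walk. This is a contradiction. \bx
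\end{example}

\begin{example}
Forbid closed walks of odd length, and let $h$ record the parity of a word. Over $T=\{p\}$, all types except the odd type from $p$ to $p$ form a profile. The roles $(p,aa,aa,p)$ and $(p,aaa,aaa,p)$ of $a$ cross, so the problem is W[1]-hard. \bx
\end{example}

The incremental problem is the compression step of iterative compression \cite{rsv}. The dichotomy therefore carries over to instances that have no consistent earlier state.

\begin{corollary}\em
Fix a finite set $\IC$ of regular denial constraints. Given any weighted instance and integers $k$ and $W'$, consider the problem of deciding whether consistency can be restored by deleting at most $k$ tuples of total weight at most $W'$. With parameter $k$, this problem is FPT if $\IC$ is crossing-free, and W[1]-hard otherwise.
\end{corollary}

\begin{proof}
Hardness follows from Lemma~\ref{lem:weights}, with $k=5\kappa$ and $W'=2W+4\kappa$.

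For the algorithm, add the tuples one at a time. Keep a lightest set $S$ of at most $k$ tuples whose deletion makes the current instance consistent. When a tuple $g$ is added, let $T$ consist of the first vertices of $S\cup\{g\}$. Every violation visits $T$, so applying Proposition~\ref{prop:alg} to all profiles over $T$ gives the next $S$. If there is none, the whole instance has none either. At the end, compare $w(S)$ with $W'$. \bx
\end{proof}

\section{Conclusions}

Incremental CQA can be fixed parameter tractable even when violations have unbounded size. For regular path and cycle denials, and weighted repairs with at most $k$ deletions, we have found the exact boundary, assuming FPT $\neq$ W[1]. It is the existence of two deep violations that share a tuple and become harmless when their tails are exchanged.

For unit weights we have proved only the tractable half, and the boundary lies elsewhere. Consider the path denial $b_1a^*c_1+\cdots+b_ja^*c_j$. It has a crossing for every $j\geq2$, and repairing it amounts to directed multicut with $j$ terminal pairs. Without weights, that problem is FPT for $j\leq3$ \cite{hatzel} and W[1]-hard for $j\geq4$ \cite{pw}. A full classification for unit weights would have to account for this threshold, and remains open.

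Our constraints follow tuples in their own direction, and each of them mentions a single walk. We also leave open the classification for constraints with inverse relations, and for conjunctions of several regular paths.

\begin{thebibliography}{99}

\bibitem{agmm} A.~Amarilli, W.~Gatterbauer, N.~Makhija, M.~Monet. Resilience for regular path queries: Towards a complexity classification. \emph{Proc. ACM Manag. Data} 3(2), 2025. Extended version, with M.~Mu\~noz: arXiv:2412.09411.

\bibitem{abc} M.~Arenas, L.~Bertossi, J.~Chomicki. Consistent query answers in inconsistent databases. \emph{PODS}, 1999.

\bibitem{bf} P.~Barcel\'o, G.~Fontaine. On the data complexity of consistent query answering over graph databases. \emph{J. Comput. Syst. Sci.} 88, 2017.

\bibitem{bsl} M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a, C.~Lutz. The complexity of resilience problems via valued constraint satisfaction problems. \emph{LICS}, 2024. arXiv:2309.15654.

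\bibitem{cllor} J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan, I.~Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. \emph{J. ACM} 55(5), 2008.

\bibitem{hatzel} M.~Hatzel, L.~Jaffke, P.~T.~Lima, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, R.~Sharma, M.~Sorge. Fixed-parameter tractability of Directed Multicut with three terminal pairs parameterized by the size of the cutset: Twin-width meets flow-augmentation. \emph{SODA}, 2023.

\bibitem{fa1} E.~J.~Kim, S.~Kratsch, M.~Pilipczuk, M.~Wahlstr\"om. Flow-augmentation I: Directed graphs. arXiv:2111.03450. Conference version in \emph{STOC}, 2022.

\bibitem{fa3} E.~J.~Kim, S.~Kratsch, M.~Pilipczuk, M.~Wahlstr\"om. Flow-augmentation III: Complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. \emph{SODA}, 2023.

\bibitem{kmpsw} E.~J.~Kim, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, R.~Sharma, M.~Wahlstr\"om. On weighted graph separation problems and flow-augmentation. \emph{SIAM J. Discrete Math.} 38(1), 2024. arXiv:2208.14841.

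\bibitem{lrsz} D.~Lokshtanov, M.~S.~Ramanujan, S.~Saurabh, M.~Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. \emph{SODA}, 2020.

\bibitem{lb} A.~Lopatenko, L.~Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. \emph{ICDT}, 2007. Extended version: arXiv:1605.07159.

\bibitem{marx} D.~Marx. Can you beat treewidth? \emph{Theory of Computing} 6, 2010.

\bibitem{mr} D.~Marx, I.~Razgon. Constant ratio fixed-parameter approximation of the edge multicut problem. \emph{Inf. Process. Lett.} 109(20), 2009.

\bibitem{pw} M.~Pilipczuk, M.~Wahlstr\"om. Directed multicut is W[1]-hard, even for four terminal pairs. \emph{ACM Trans. Comput. Theory} 10(3), 2018.

\bibitem{rsv} B.~Reed, K.~Smith, A.~Vetta. Finding odd cycle transversals. \emph{Oper. Res. Lett.} 32(4), 2004.

\end{thebibliography}
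\end{document}
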